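# Keep the Objective That Says No: Rejection-Based Selection of Auxiliary Objectives on Functions of Unitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Rejection-Based Selection (RBS), a rule that chooses in each iteration of randomized local search which of $m\le n$ objectives decides on acceptance. It may also accept a move unconditionally. RBS observes only whether the offspring was accepted. It alternates between two objectives, keeps the one that rejects more, and replaces the other at random.

We analyze RBS on arbitrary portfolios of functions of unitation. Suppose that at each Hamming level above $n/2$ some objective accepts exactly the moves toward the optimum. This objective is unknown and may change at every level. The others may be deceptive, and the target may be a needle. Then RBS finds the optimum in expected time $O(m^2n^{3/2}\log^5 n)$. If the target also gives guidance in a middle band of linear width, the bound is $O(mn\log^3 n)$. It drops to $O(mn\log n)$ if, in addition, only $O(1)$ levels carry a strict local maximum, and this is optimal for $m\le n^{1-\Omega(1)}$.

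Finally, we allow $k$ levels without any helpful objective. For constant $k$ and constant $m\ge3$, the best worst-case runtime of a selector that does not see the search point is $n^{k\pm O(1)}$.

**Keywords:** Evolutionary Algorithms, Auxiliary Objectives, Runtime Analysis, EA+RL

## 1 Introduction

An auxiliary objective can lead a local search through a region where the target gives no signal. The same objective may be useless or misleading elsewhere, so the choice has to be made during the run. The EA+RL method [3] leaves this choice to a learning agent that is rewarded for progress in the target. On a plateau of the target, such an agent receives no reward.

Bendahi, Fradin and Lerasle [1] addressed this with a *local* reward. Their algorithm LRSAO rewards progress in the selected objective and penalizes ties, which lets it unlearn an objective that has become flat. They proved a runtime of $\Theta(n^2/\ell^2+n\log n)$ on $\mathrm{Jump}_\ell$ with two helpers, and asked about more regions, more objectives and relearning. Behind these lies a general question: *if a suitable objective is available everywhere, is local feedback enough to find it?*

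Progress in the selected objective is an unreliable guide, because a deceptive objective also reports progress. Indeed, adding ZeroMax to the benchmark of [1] (with $\ell\le n/4$) makes LRSAO run forever with probability $1-2^{-\Omega(n)}$ (Proposition 14).

In this work, we answer the question positively for one-bit mutation and all functions of unitation. The useful signal is the *rejection*, to which LRSAO gives reward zero. Above level $n/2$, most mutations point away from the optimum. An objective that holds the search up must therefore reject often. Moreover, every accepted move changes the parity of the level. An objective thus keeps its barrier intact even if it is used for only every second move, and the remaining moves can test another objective safely.

Call a level *covered* if some objective accepts there exactly the moves toward the optimum. For portfolios of $m\le n$ functions of unitation, and a selector that may also accept a move unconditionally, we prove the following.

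**(1)** If all levels above $n/2$ are covered, then one bit of feedback per iteration suffices for an expected runtime of $O(m^2n^{3/2}\log^5 n)$. Nothing else is assumed about the target, the number of regions or the unhelpful objectives (Theorem 1).

**(2)** If, in addition, a known objective is helpful in a middle band of linear width, the runtime is $O(mn\log^3 n)$. It is $O(mn\log n)$ when only $O(1)$ levels carry a strict local maximum (Theorem 2). For $m\le n^{1-\Omega(1)}$ the last bound is optimal, even among selectors that see the search point (Theorem 12).

**(3)** For constant $m\geq 3$ and a constant number $k$ of uncovered levels, the optimal worst-case exponent is $k\pm O(1)$. The upper bound uses one bit of feedback (Theorem 3). The lower bound holds for selectors that know the portfolio and see all objective values, but not the search point (Theorem 13).

## 2 Related Works

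Auxiliary objectives go back to Knowles, Watson and Corne [5] and Jensen [6], and their selection by reinforcement learning to Buzdalova and Buzdalov [3]. The runtime analyses we know concern specific portfolios. On $\mathrm{Jump}_\ell$ with the helpers LeftBridge and RightBridge, Antipov and Buzdalova [2] obtained $O(n^2\log(n)/\ell)$ with restarts, which was improved in [1]. A population-based variant solves XdivK in time $O(n^2)$ when a helper is useful throughout [7].

Petrova and Buzdalova [4] studied XdivK with two helpers that exchange the roles of OneMax and ZeroMax at a switch point. The variant of EA+RL that they analyze avoids getting stuck. However, it is no faster than plain local search, which needs $\Omega(n^\kappa)$ iterations for constant plateau width $\kappa$. Theorem 3 gives $O(n^{7/2}\log^7 n)$ for every width and every switch point.

Hyper-heuristics make similar choices among operators. Unconditional acceptance is the all-moves operator analyzed in [8]. Bendahi, Doerr, Fradin and Lutzeyer [9] switch at random between accepting only improvements and only worsenings. They obtain $O(n^{k+1}\log n)$ on functions with a constant number $k$ of successive local optima. Theorem 3 likewise pays a factor of about $n$ per obstacle, but a change of helpful objective between covered levels is not an obstacle for it. The recent analysis of a reinforcement learning hyper-heuristic in [10] concerns mutation operators on LeadingOnes.

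Several ingredients of RBS have precedents.

- The use of feedback from the selected objective is taken from [1].
- Doerr, Doerr and Kötzing [11] infer the level on Jump functions from the statistics of random offspring.
- Acceptance rates have been used to control selection pressure [13].
- Our time-out is a form of stagnation detection [12].
- Stopping at a fixed lead is a classical sequential test [14].
- Redrawing an unsuccessful option uniformly is the random gradient rule [15].

To our knowledge, the parity barrier and its certification by a difference of rejection counts are new.

## 3 Problem Statement

We work on $\{0,1\}^n$ with $n$ sufficiently large. The *level* of $x$ is $\|x\|_1$ and its *distance* is $n-\|x\|_1$. A *portfolio* $\mathscr A$ consists of $m$ objectives, where $2\le m\le n$. One of them is the target, whose unique maximum is $x^*=1^n$.

In each iteration, a *selector* chooses $f\in\mathscr A\cup\{\mathbf 0\}$, where $\mathbf 0$ is the constant function. Then one uniformly random bit of $x$ is flipped. The offspring $x_{\rm new}$ replaces $x$ if and only if $f(x_{\rm new})\ge f(x)$. As in [1, 2], the selector cannot overrule this decision. The function $\mathbf 0$ requires no knowledge of the problem, and it is also available in our lower bounds. The runtime $T$ is the number of iterations until $x=x^*$.

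RBS never sees $x$. Its guarantees therefore also hold when levels count agreements with an unknown optimum.

### 3.1 The Auxiliary and Target Objectives

All objectives are functions of unitation, and $f(i)$ denotes the value at level $i$. At a level $0<i<n$, an objective has one of four types.

| Type | Condition | Accepted moves |
|---|---|---|
| helpful | $f(i-1)<f(i)\le f(i+1)$ | upward only |
| harmful | $f(i-1)\ge f(i)>f(i+1)$ | downward only |
| open | $f(i-1)\ge f(i)\le f(i+1)$ | both |
| blocked | $f(i-1)<f(i)>f(i+1)$ | neither |

Consider a level $i$ with $n/2<i<n$. It is *covered* if some objective is helpful at $i$, and a *gap* otherwise. It is a *peak* if some objective is blocked at $i$. A portfolio without gaps is *covering*. These are exactly the portfolios with which a selector that knows the objectives and the current level can imitate OneMax above $n/2$.

As in [1], $\mathrm{Jump}_\ell(i)=i$ for $i\in[\ell+1..n-\ell-1]\cup\{n\}$. LeftBridge equals $i$ on $[0..\ell+1]$, and RightBridge equals $i$ on $[n-\ell-1..n]$. All three are zero elsewhere. They form a covering portfolio with the single peak $n-\ell-1$.

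### 3.2 The RBS Algorithm

RBS has three parameters: a resolution $\delta\in[n^{-1/2},1/2]$, a warm-up length $w$ and a budget $B$. We set
$$L=\lceil 20\ln n\rceil,\qquad A=L/\delta,\qquad K=\lceil 2A\rceil+1 .$$

**Algorithm 1: RBS.**

```
repeat                                                // one attempt
    Phase 1: select 0 for a Poisson(n ln n) number of iterations
    Phase 2: choose an objective g;
             select g until w offspring have been accepted
    Phase 3: incumbent <- g;  M <- 1
        repeat                                        // one duel
            draw a challenger uniformly from the portfolio
            set both scores to zero
            the two players call Turn alternately, challenger first,
                each adding the result to its own score,
                until the scores differ by at least K
            incumbent <- the player with the higher score
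    (the attempt is abandoned after B iterations of Phases 2 and 3)

Turn(f):
    tau <- ceil( L n / max{1, n/(4M) - L} )           // patience
    select f until an offspring is accepted, at most tau times
    if an offspring was accepted after W rejections:
        M <- max{M, W+1};  return W
    else:
        select 0 once;  return 0
```

Incumbent and challenger count as different players even when they use the same objective. The patience $\tau$ serves only to leave strict local maxima. It is computed from $M$, the longest successful wait so far.

## 4 Notation and the Main Assumption

### 4.1 Notation

At level $i$, a mutation points upward with probability $q_i=(n-i)/n$ and downward with probability $p_i=i/n$. We write $\delta_i=p_i-q_i=2i/n-1$.

A turn has the type of its objective at its starting level. Every turn changes the level by $\Delta=\pm1$. Hence, **within a duel, each level is always played by the same player.** The winner of a duel always plays its last turn.

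We analyze the *ideal process*. This is the third phase without a budget, and with the time-out disabled in turns that are not blocked. Lemma 7 will show that the real process agrees with it with high probability.

All mutations are *counted*, except for the $\tau$ rejected mutations of a blocked turn. The *balance* $\sigma$ of a turn is the number of its counted upward mutations minus the number of its counted downward mutations. With $W$ the value returned by the turn, we have the following.

| Turn | $W$ | $\Delta$ | $\sigma$ |
|---|---|---|---|
| helpful | number of rejections | $+1$ | $1-W$ |
| harmful | number of rejections | $-1$ | $W-1$ |
| open or blocked | $0$ | $\pm1$ | $\Delta$ |

A *run* is a sequence of consecutive turns, and its balance is the sum of their balances. The *lead* of a player is its score minus that of its opponent.

### 4.2 The Main Assumption

In Sections 5.2 to 5.5, we assume that the third phase starts at a level $u_0+1<n$, at distance $j_0=n-u_0-1$, and that
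$$\delta_{u_0}\ge\delta,\qquad \text{the incumbent is helpful at }u_0,\qquad \max\Big\{1,\frac n{4j_0}\Big\}\le M\le \frac n{j_0}. \tag{H}$$
The initial value $M=1$ satisfies the last condition whenever $u_0+1\le 3n/4$. The purpose of the first two phases is to establish (H). Coverage is assumed only where we say so.

## 5 Runtime Analysis of RBS

### 5.1 Main Results

The following bounds hold for every initial search point.

**Theorem 1 (All Covering Portfolios).** *Let $\delta=n^{-1/2}$, $w=1$ and $B=\lceil c_0mn^{3/2}\ln^5n\rceil$, where $c_0$ is a sufficiently large absolute constant. Draw $g$ uniformly from $\mathscr A$ in each attempt. Then, on every covering portfolio,*
$$\mathbb E(T)=O(m^2n^{3/2}\log^5 n).$$

**Theorem 2 (Guidance in the Middle).** *Fix $\varepsilon\in(0,1/4]$. Consider a covering portfolio with $P$ peaks, and let $g$ be a given objective that is helpful at all levels $i$ with $|i-n/2|\le\varepsilon n$. With $\delta=\varepsilon/2$, $w=\lceil\varepsilon n/2\rceil$ and $B=n^4$,*
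$$\mathbb E(T)=O\big(mn\log n\cdot\min\{P+1,\log^2n\}\big),$$
*and the first attempt succeeds with probability $1-O(1/n)$.*

For the target $\mathrm{Jump}_\ell$ with $\ell\le(1/2-\Omega(1))n$, we can take $g$ to be the target. In this range, RBS solves the benchmark of [1] in time $O(n\log n)$. For $\ell=n/2-o(n)$ this choice of $g$ is not available, and the bound of [1] for that benchmark is better than Theorem 1.

**Theorem 3 (Arbitrary Portfolios).** *There is an absolute constant $c_1$ with the following property. Given $k$, the variant of RBS in Section 5.7, which also observes only acceptances, satisfies*
$$\mathbb E(T)=O\big((c_1mn\log n)^k\,m^2n^{5/2}\log^6 n\big)$$
*on every portfolio with at most $k$ gaps.*

The benchmark of [4] has the target $\lfloor i/\kappa\rfloor$ with $\kappa\mid n$. Its two helpers equal $(i,\,n-i)$ up to a switch point $i^*$ and $(n-i,\,i)$ above it. The first is helpful below $i^*$. The second is helpful at every $i>\max\{i^*,(n+1)/2\}$. So there is at most one gap, and Theorem 3 gives $O(n^{7/2}\log^7n)$.

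The proofs proceed as follows. We first exclude three rare events. Outside them, a deterministic argument shows that the winner of each duel holds a barrier close below the current level, and that this barrier never moves down (Lemma 6). We then control the patience and bound the time needed to raise the barrier.

### 5.2 Three Rare Events

We say that a *bad event* happens in turn $t$ of the ideal process if one of the following holds.

- **(E1)** For some level $v>n/2$, a run that ends with turn $t$, and whose turns all start at levels at least $v$, has balance at least $L/\delta_v$.
- **(E2)** Turn $t$ starts at a level $i>n/2$, is not blocked, and lasts more than $L/q_i$ iterations.
- **(E3)** For some integer $1\le J<n/4$, a run that ends with turn $t$, and whose turns all start at distance at most $J$, gains $L$ levels and contains no non-blocked turn longer than $n/(4J)$.

**Lemma 4.** *The probability of a bad event in the first $n^4$ turns is $O(n^{-8})$.*

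*Proof.* For (E1), fix $v$ and the first turn of the run. Whether a mutation is counted is determined before it is drawn. At levels at least $v$, its sign $\xi\in\{\pm1\}$ has conditional mean at most $-\delta_v$. Hoeffding's lemma gives $\mathbb E(e^{\delta_v\xi})\le e^{-\delta_v^2/2}\le1$. By the maximal inequality for non-negative supermartingales, the balance reaches $L/\delta_v$ with probability at most $e^{-L}$.

For (E2), each iteration of the turn accepts with probability at least $q_i$, and $q_i<1/2$. So the probability is at most $(1-q_i)^{L/q_i-1}\le2e^{-L}$.

For (E3), fix $J$ and the first turn. Call a non-blocked turn *long* if it lasts more than $n/(4J)$ iterations. A turn at distance at most $J$ moves upward without being long with probability at most $1/4$. For a non-blocked turn, this requires an upward mutation among the first $\lfloor n/(4J)\rfloor$. For a blocked turn, the probability is at most $J/n$.

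Let $Z$ be $2$ to the power of the net level gain, and set $Z=0$ once a long turn occurs or the distance exceeds $J$. Since $2\cdot\frac14+\frac12\cdot\frac34<1$, this is a supermartingale. It reaches $2^L$ with probability at most $2^{-L}$.

A union bound gives $n^4(ne^{-L}+2e^{-L}+n2^{-L})=O(n^{-8})$. ∎

A turn is *regular* if it is among the first $n^4$ turns, the optimum has not been reached before it, and no bad event happened in an earlier turn. This is determined before the turn starts. A duel is *regular* if its first turn is.

### 5.3 Key Lemma for the Duels

**Lemma 5 (Balance Lemma).** *Consider a run inside one duel in which a given player has no helpful turn. Then*
$$(\text{change of level})+(\text{change of that player's lead})\le\text{balance of the run}.$$

*Proof.* By the table in Section 4.1, each turn of the given player satisfies $\Delta+W=\sigma$. Each turn of the opponent satisfies $\Delta-W\le\sigma$, whatever its type. Summing over the run proves the claim. ∎

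We call a duel *lucky* if its challenger is helpful at the level where the duel starts.

**Lemma 6 (Floor Lemma).** *Each regular duel can be assigned a level $u\ge u_0$, called its floor, such that the following hold.*

1. *The incumbent is helpful at $u$. If the duel starts at level $y$, then $y-u$ is odd and $1\le y-u\le1+L/\delta_u$.*
2. *The level stays at least $u$ during the duel. After a helpful turn at level $v$, it stays at least $v$ for the rest of the duel.*
3. *If the next duel is regular, its floor $u'$ satisfies $u'\ge u$. If moreover the present duel is lucky, then $u'\ge y$.*

*Proof.* For the first duel, (1) holds with $u=u_0$ by (H). We show that (1) for a duel implies (2) and (3) for that duel, and (1) for the next one.

The challenger moves first and $y-u$ is odd, so the incumbent plays every turn at level $u$. It never accepts a downward move there. Likewise, a player who has made a helpful turn at $v$ plays every later turn of the duel at $v$. This proves (2).

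Suppose that the next duel is regular, so that no bad event happens in the present one. We claim that the winner made a helpful turn. By (2), the duel loses at most $y-u\le1+A$ levels. Since (E1) does not happen, its balance is below $L/\delta_u\le A$. If the winner made no helpful turn, Lemma 5 would make its final lead smaller than $2A+1\le K$, which is impossible.

Let $u'$ be the level of the winner's last helpful turn. By (2) we have $u'\ge u$, and $u'\ge y$ if the duel is lucky. This proves (3).

Let $y'$ be the level at the end of the duel. By (2), $y'\ge u'$. The winner plays the last turn, so $y'-u'$ is odd. Now consider the possibly empty run that follows the winner's last helpful turn. It starts at $u'+1$ and stays at levels at least $u'$. The winner's lead does not decrease over this run, because it reaches $K$ for the first time at the end of the duel. Lemma 5 and the absence of (E1) give $y'-(u'+1)\le L/\delta_{u'}$. This proves (1) for the next duel. ∎

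The *record* of a regular turn is the maximum of the floor of its duel and of the levels of all helpful turns of that duel, up to and including this turn. By Lemma 6(2), the level is never below the record, and a helpful turn takes place exactly at its record.

### 5.4 The Patience: Telling Peaks from Barriers

Define $\bar\tau_j=Ln$ for $j<64L^2$, and $\bar\tau_j=65L^2n/j$ otherwise. In both cases $\bar\tau_j\le65L^3n/j$.

**Lemma 7 (Patience Lemma).** *A regular turn at distance $j$ has patience $Ln/j\le\tau\le\bar\tau_j$.*

*Proof.* For the lower bound, put $J=j+L$. It suffices to show $M\ge n/(4J)$, because then $\max\{1,n/(4M)-L\}\le j$. If $J\ge\min\{j_0,n/4\}$, this follows from (H), since $M$ never decreases.

Otherwise, take the last earlier turn that started at distance $J$. The run from that turn up to, but not including, the present one stays at distance at most $J$ and gains $L$ levels. Since (E3) did not happen, it contains a non-blocked turn longer than $n/(4J)$. Hence $M>n/(4J)$.

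For the upper bound, we first show that the search never falls far. Consider an earlier turn with starting level $y$ and record $v$. We claim that
$$y\le v+1+2L/\delta_v. \tag{A}$$
If that turn is helpful, then $y=v$. Otherwise, go back to the end of the previous helpful turn of its duel, or to the start of the duel if there is none. The level at that moment was at most $v+1+L/\delta_v$. The turns since then are not helpful, so each has $\Delta\le\sigma$. As (E1) did not happen, they gain less than $L/\delta_v$ levels. This proves (A).

If the present turn belongs to the same duel, put $z=v$. Otherwise, let $u'$ be the floor of the duel that follows that of the earlier turn, and put $z=\min\{v,u'\}$. That following duel starts at a level at least $v$, so $v\le u'+1+L/\delta_{u'}$ by Lemma 6(1). In both cases the present level is at least $z$, and
$$y\le z+2+3L/\delta_z .$$

Suppose $y\ge7n/8$. Then $z\ge y-2-3A\ge3n/4$, since $A\le\sqrt n\,L$. So $\delta_z\ge1/2$ and $y\le z+7L$. Writing $j'=n-y$, we obtain $j\le j'+7L$. If instead $y<7n/8$, then $j<n/2<4j'$. In all cases $j\le4j'+7L$.

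By (H) and the absence of (E2), we have $M\le Ln/j'$ for the distance $j'$ of the present or some earlier turn. If $j\ge64L^2$, then $j'\ge j/8$, and so
$$\frac n{4M}-L\ge\frac j{32L}-L\ge\frac j{64L}.$$
This gives $\tau\le65L^2n/j$. The bound $\tau\le Ln$ always holds. ∎

By the lower bound, a regular non-blocked turn that exceeds its patience causes (E2). **Apart from the budget, the real and the ideal process therefore agree during the first $n^4$ turns unless a bad event happens.**

### 5.5 The Third Phase: Raising the Floor

A *$v$-stage* is the run of all regular turns of one duel that have record $v$, provided that there is at least one such turn.

**Lemma 8 (Short Stages Lemma).** *Conditional on the history at its start, a $v$-stage contains at most $3K/\delta_v+1/q_v$ counted mutations in expectation.*

*Proof.* The stage starts at a level at most $v+1+A$ and stays at levels at least $v$. All its helpful turns take place at level $v$, so one of the two players has none. Consider an initial segment of the stage after which the duel continues. Before and after it, both leads lie in $[-K+1,K-1]$. By Lemma 5, its balance is at least
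$$-(A+1)-(2K-2)>-3K+1. \tag{B}$$

Let $\rho$ be the number of counted mutations until the stage ends or the sum of their signs reaches $-3K$. Each sign has conditional mean at most $-\delta_v$. Optional stopping gives $\mathbb E(\rho)\le3K/\delta_v$.

If the sum reaches $-3K$, it does so through a downward mutation. If this mutation is accepted, the turn ends. If it is rejected, the turn is a helpful turn at level $v$, and it ends after $1/q_v$ further mutations in expectation. In both cases the sum at the end of the turn is at most $-3K+1$. By (B), the stage ends with this turn. ∎

**Lemma 9 (Few Stages Lemma).** *If the portfolio is covering, then for every $v$ the expected number of $v$-stages is at most $2m$.*

*Proof.* Call a regular duel a *trial* if the preceding duel contains a $v$-stage. A trial starts at a level at least $v$. By coverage, it is lucky with conditional probability at least $1/m$.

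After the first lucky trial, all floors are at least $v$ by Lemma 6(3). The second lucky trial therefore starts at a level at least $v+1$, with a helpful turn. It contains no $v$-stage, and all later floors exceed $v$.

Every $v$-stage except possibly the last is followed by a trial. So the number of $v$-stages is stochastically dominated by the time of the second success in Bernoulli trials with parameter $1/m$. ∎

Let $C_i$ be the number of counted mutations in regular turns at level $i$, and let $C=\sum_iC_i$. Let $N_i$ be the number of regular turns at level $i$. Let $S$ be the total number of iterations in regular turns.

**Lemma 10 (Cost of the Peaks).** *We have*
$$\mathbb E(N_i)\le1+q_{i-1}\mathbb E(C_{i-1})+q_i\mathbb E(C_i), \tag{C}$$
$$\mathbb E(S)\le\mathbb E(C)+\sum_{i\text{ peak}}\bar\tau_{n-i}\,\mathbb E(N_i)=O\big(L^3(\mathbb E(C)+n\log n)\big). \tag{D}$$
*The same holds if all quantities are restricted to a fixed number of initial duels.*

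*Proof.* Let $U_i$ be the number of upward moves from level $i$ in regular turns. Each is a counted upward mutation, so $\mathbb E(U_i)\le q_i\mathbb E(C_i)$. There are at most $1+U_{i-1}$ downward moves from level $i$. This proves (C).

Uncounted mutations occur only in blocked turns, so Lemma 7 gives the inequality in (D). For the final estimate, use $\bar\tau_{n-i}\le65L^3/q_i$, $q_{i-1}\le2q_i$ and $\sum_i1/q_i=O(n\log n)$. ∎

**Theorem 11 (Runtime of the Third Phase).** *Assume (H) and let the portfolio be covering, with $P$ peaks. Let $T_3$ be the time that the third phase, run without a budget, needs to reach $x^*$. Then*
$$\mathbb E(\min\{T_3,n^4\})=\begin{cases}O(mn^{3/2}\log^5n),&\text{if }\delta=n^{-1/2};\\ O(mn\log n\cdot\min\{P+1,\log^2n\}),&\text{if $\delta$ is constant.}\end{cases}$$

*Proof.* If no bad event happens in the first $n^4$ turns, then $\min\{T_3,n^4\}\le S$. By Lemma 4, it suffices to bound $\mathbb E(S)$.

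By Lemmas 8 and 9, all $v$-stages together contain at most $2m(3K/\delta_v+1/q_v)$ counted mutations in expectation. Since $\sum_{v\ge u_0}1/\delta_v\le1/\delta+\frac n2\ln(1/\delta)$, we obtain
$$\mathbb E(C)=O\big(mnK\log(1/\delta)+mn\log n\big).$$
For $\delta=n^{-1/2}$ this is $O(mn^{3/2}\log^2n)$, and (D) proves the first case.

Now let $\delta$ be constant, so that $\mathbb E(C)=O(mnL)$. Put $G_i=1+2m(3K/\delta+1/q_i)$, which increases with $i$. A counted downward mutation at level $i$ is either rejected or accepted. A rejected one belongs to a helpful turn, hence to an $i$-stage. At most $1+U_{i-1}$ are accepted. Therefore
$$p_i\,\mathbb E(C_i)\le G_i+q_{i-1}\mathbb E(C_{i-1}).$$
We have $C_{u_0-1}=0$ and $\delta\le p_{u_0}$. For $i>u_0$ we have $\delta+q_{i-1}\le p_{i-1}\le p_i$. Induction on $i$ thus gives $\mathbb E(C_i)\le G_i/\delta$. By (C),
$$\mathbb E(N_i)=O\big(m(Lq_i+1)\big).$$

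In (D), a peak at distance $j<64L^2$ therefore contributes $O(mnL)$. A peak at distance $j\ge64L^2$ contributes $O(m(L^3+L^2n/j))$, which is $O(mn)$. The sum over $P$ peaks is $O(PmnL)$, and the sum over all levels is $O(mnL^3)$. This proves the second case. ∎

### 5.6 The First Two Phases: Finding a Floor

In the first phase, the bits are flipped independently, each a $\mathrm{Poisson}(\ln n)$ number of times. Afterwards they are independent, and each equals one with probability $(1\pm n^{-2})/2$. The search point is thus within total variation distance $1/n$ of uniform, wherever the attempt started.

*Proof of Theorem 1.* By the central limit theorem, the first phase ends at a level $u_0\in[n/2+\sqrt n/2,\,n/2+\sqrt n]$ with probability $\Omega(1)$. Such a level has $\delta_{u_0}\ge\delta$. With probability at least $1/m$, the objective $g$ is helpful there.

In that case, the second phase takes $O(1)$ iterations in expectation and establishes (H). By Theorem 11 and Markov's inequality, the attempt then succeeds within its budget with probability at least $1/2$.

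Each attempt therefore succeeds with conditional probability $\Omega(1/m)$, and its expected length is at most $n\ln n+B$. Hence $\mathbb E(T)=O(mB)$. ∎

*Proof of Theorem 2.* By Hoeffding's inequality, the first phase ends within $\varepsilon n/5$ of level $n/2$ with probability $1-e^{-\Omega(n)}$. The second phase then makes $w$ upward moves in expected time $O(n)$. Its last move starts at a level $u_0$ with
$$n/2+\varepsilon n/4\le u_0\le n/2+0.7\,\varepsilon n ,$$
so (H) holds.

Let $R$ be the bound claimed in the theorem. By Theorem 11, each attempt has expected length $O(R)+n^4e^{-\Omega(n)}=O(R)$. By Markov's inequality, it fails with probability $O(R/n^4)+e^{-\Omega(n)}=O(1/n)$. Both claims follow. ∎

### 5.7 Crossing the Gaps

The variant for Theorem 3 uses $\delta=n^{-1/2}$. An attempt consists of the first phase followed by $k+1$ *legs*. Each leg proceeds as follows.

1. Draw an integer $r\ge0$ with probability $2^{-r-1}$, and select $\mathbf 0$ for $r$ iterations.
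2. Draw $g$ uniformly from $\mathscr A$, and select it until one offspring is accepted.
3. Draw $M$ uniformly from the powers of two in $[1,n]$, and $D$ uniformly from $[0..8mn-1]$. Play $D$ duels, with $g$ as the first incumbent.

The attempt is abandoned if a leg exceeds $B'=\lceil c_2mn^{5/2}\ln^5n\rceil$ iterations, where $c_2$ is a sufficiently large absolute constant. Note that $B'<n^4$.

*Proof of Theorem 3.* Consider a leg that starts at a level $y$ with $\delta_y\ge\delta$. Let $u_0=y+r^*$ be the first level at or above $y$ that is covered or equal to $n$. There are at most $L$ choices for $M$. So, with probability at least
$$2^{-r^*-1}\,n^{-r^*}/(mL),$$
the leg draws $r=r^*$, makes $r^*$ upward moves, and either reaches the optimum or establishes (H).

Assume (H). We claim that, with probability at least $1/2$, the leg finds the optimum or ends at a gap above $u_0$. Consider the first $8mn$ duels of the ideal process, which do not depend on $D$.

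A regular duel that starts at a covered level is lucky with conditional probability at least $1/m$. By Lemma 6, there are at most $n$ lucky regular duels. The expected number of regular duels that start at covered levels is therefore at most $mn$. Duel $D+1$ is one of them with probability at most $1/8$.

Next we bound the time. Suppose a duel with floor $u$ is followed by a regular duel with floor $u'$. By Lemma 6, its records lie in $[u,\,u'+1+A]$. The last regular duel has at most $n$ stages. So the duels under consideration contain at most $2n+8mn(A+2)$ stages.

By Lemma 8, each stage has $O(nL)$ counted mutations in expectation. By (D), the expected number of iterations in their regular turns is $O(mn^{5/2}L^5)$. Steps 1 and 2 add at most $2n$ in expectation. The total thus exceeds $B'$ with probability at most $1/8$. Together with Lemma 4, this proves the claim.

Suppose that all legs behave in this way. The levels $y,\dots,y+r^*-1$ of the different legs are then distinct gaps, so the values $r^*$ sum to at most $k$. Every leg after the first has $r^*\ge1$. In leg $k+1$ no gap is left above $u_0$, so the optimum is found in that leg at the latest.

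The first phase ends at a level $y$ with $\delta_y\ge\delta$ with probability $\Omega(1)$. An attempt therefore succeeds with probability $\Omega\big((4mL)^{-k-1}(2n)^{-k}\big)$. Its expected length is $O((k+1)B')$. Since $k+1\le2^k$, the theorem follows. ∎

## 6 Lower Bounds

In this section the search starts at $0^n$, as in [1]. Selectors may be randomized and have unlimited memory. We first show that the $O(mn\log n)$ case of Theorem 2 cannot be improved.

**Theorem 12 (Covering Portfolios).** *Fix $c\in(0,1)$, and let $2\le m\le n^{1-c}$ and $n^c\le\ell\le n/4$. Consider a selector that sees, after each iteration, the parent, the offspring, and their values under the selected objective and the target. There is a covering portfolio with target $\mathrm{Jump}_\ell$ and one peak on which $\mathbb E(T)=\Omega(mn\log n)$.*

*Proof.* Draw $h_1,\dots,h_n$ independently and uniformly from $[1..m-1]$, and define the helpers
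$$f_a(i)=|\{t\le i: h_t=a\}|,\qquad a\in[1..m-1].$$
At level $i$, the helper $f_{h_i}$ is helpful and all other helpers are open. The portfolio is thus covering, with the single peak $n-\ell-1$. It suffices to bound the runtime averaged over $h$, and we may assume that this average is finite.

Leaving level $i$ upward requires at least $1/q_i$ iterations at that level in expectation. So $\mathbb E(T)=\Omega(n\log n)$, which settles $m\le16$. For $m>16$, let $s=\lfloor(m-1)/8\rfloor\ge m/16$.

Fix a level $i=n-j$ with $1\le j\le n^c-1$, and condition on all $h_t$ with $t\ne i$. Call an iteration a *probe* if its parent or offspring has level at least $i$. Define a reference process that uses the same randomness, but in which the index $t=i$ is omitted from the definition of the helpers. It is independent of $h_i$. The true process agrees with it until a probe selects $f_{h_i}$.

In the reference process, every objective accepts the move from $i-1$ to $i$ and is open at $i$. With probability at least $1-sj/n\ge7/8$, none of the first $s$ iterations at level $i$ mutates upward. With probability at least $1-2s/(m-1)\ge3/4$, none of the first $2s$ probes selects $f_{h_i}$.

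When both events hold, these probes alternate between arrivals at level $i$ and falls to level $i-1$. The true process reaches $x^*$ almost surely, so it then moves from $i-1$ to $i$ at least $s$ times.

The expected number of such moves is therefore at least $5s/8$. It equals $q_{i-1}=(j+1)/n$ times the expected time spent at level $i-1$. Summing over $j$ gives
$$\mathbb E(T)\ge\frac{5s}8\sum_{1\le j\le n^c-1}\frac n{j+1}=\Omega(mn\log n).\qquad∎$$

The next theorem shows that the exponential dependence on the number of gaps is necessary, even if no two gaps are adjacent.

**Theorem 13 (Portfolios with Gaps).** *For $4\le k\le n/8$, there is a portfolio of three objectives with $k$ gaps and the following properties. A selector that knows the portfolio and the current level achieves $\mathbb E(T)=O(n^2)$. A selector that knows the portfolio, but sees after each iteration only the values of all objectives at parent and offspring, has*
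$$\mathbb E(T)\ge\frac12\Big(\frac n{4k}\Big)^{k-3}.$$

*Proof.* Let $\ell=2k-1$, and let $z(i)$ be the distance from $i$ to the nearest multiple of $4$. The portfolio is $\{\mathrm{Jump}_\ell,z,-z\}$. At odd levels, one of $\pm z$ is helpful and the other is harmful. At even levels, one is open and the other is blocked. The gaps are the $k$ even levels in $[n-2k..n-1]$.

A selector that knows the level uses $\mathbf 0$ at even levels and a helpful objective at odd levels. It goes from an odd level $i\le n-2$ to $i+2$ in expected time $(1/q_i+1)/q_{i+1}$. These times sum to $O(n^2)$, and a possible last step costs $n$.

For the lower bound, we also tell the selector the level whenever it is even. Put $\theta=\ell/n\le1/4$, and consider an even level $e\in[n-\ell+2..n-3]$. On $[e-2..e+2]$, all objectives are symmetric about $e$. The move that leaves $e$ is thus upward with probability at most $\theta$, and its direction is not observed.

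At level $e\pm1$, call a mutation *inward* if it leads to $e$, and *outward* otherwise. Until the next even level, the observations depend only on the sequence of these two labels. Every objective that rejects outward mutations accepts inward ones.

Fix the selector's random choices and its observations up to leaving $e$. Follow the history in which all mutations are outward. Let $t$ be the number of iterations before the selector first chooses an objective that accepts them. If $t$ is infinite, the next even level cannot be $e\pm2$.

If $t$ is finite, reaching $e+2$ before $e$ requires an upward move followed by $t$ outward mutations. Conversely, a downward move followed by $t+1$ outward mutations leads to $e-2$. The probabilities $\pi_\pm$ that the next even level is $e\pm2$ therefore satisfy
$$\pi_+\le\theta^{t+1},\qquad\pi_-\ge(1-\theta)^{t+2}.$$

In either case $\lambda\pi_+\le\pi_-$, where $\lambda=1/(2\theta)\ge n/(4k)$. Hence $\lambda^{e/2}$ is a supermartingale along the visits to even levels in the stated range.

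Let $e_0$ and $e_1$ be the smallest even levels that are at least $n-\ell+2$ and at least $n-2$, respectively. Then $e_1-e_0\ge2(k-3)$. From any visit to $e_0$, the probability of reaching $e_1$ before $e_0-2$ is at most $\lambda^{-(k-3)}$. A union bound over the time of the visit gives $\Pr(T\le s)\le s\lambda^{-(k-3)}$ for all $s$. Hence $\mathbb E(T)\ge\lambda^{k-3}/2$. ∎

Finally, we show that LRSAO has no guarantee like Theorem 1. Its state $s$ is the target value, and its table $Q$ is initially zero. It selects an objective $f$ that maximizes $Q[s,\cdot]$, breaking ties uniformly. With $s'$ the new state, it then sets
$$Q[s,f]\leftarrow(1-\alpha)Q[s,f]+\alpha\big(\text{reward}+\gamma\max_aQ[s',a]\big).$$
The reward is the gain in $f$ for an improvement, $0$ for a rejection, and $-r$ for a tie.

**Proposition 14.** *Let $2\le\ell\le n/4$, and add $\mathrm{ZeroMax}(i)=n-i$ to the portfolio of [1]. For all $\alpha,\gamma\in(0,1)$ and $r>0$, LRSAO reaches $x^*$ with probability at most $(7/8)^{n/4-2}$. RBS has expected runtime $O(n\log n)$ on the same portfolio.*

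*Proof.* On the slope $[\ell+1..n-\ell-1]$, states and levels coincide. There, $\mathrm{Jump}_\ell$ never ties and never leaves the slope. As observed in [1], induction gives $Q[s,\mathrm{Jump}_\ell]\ge0$ for all these states at all times.

Consider the first visit to a level $s$ with $n/2<s\le n-\ell-1$. Its row of $Q$ is zero. With probability at least $1/8$, ZeroMax is selected and the mutation points downward. Then $Q[s,\mathrm{ZeroMax}]$ becomes the only positive entry of the row.

This entry stays positive, because each later update has a non-negative reward and a new state $s$ or $s-1$ on the slope. So ZeroMax is always selected at level $s$, and level $s+1$ is never reached. There are at least $n/4-2$ such levels, which proves the first claim.

The second claim follows from Theorem 2 with $g=\mathrm{Jump}_\ell$, $m=4$ and $P=1$. ∎

## 7 Conclusion and Future Work

For one-bit mutation on functions of unitation, a helpful objective at each level above $n/2$ is enough for polynomial runtime. The selector needs no target signal and no objective values, and it stores only two objectives and a few counters. Unlearning and relearning need no separate mechanism: an objective is kept while it rejects more than its rival, and it may be drawn again at any time. With guidance in a linear middle band, $O(1)$ peaks and $m\le n^{1-\Omega(1)}$, the resulting runtime is optimal.

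Three questions remain open. First, for general covering portfolios of constant size, our bounds leave the worst-case complexity between $n\log n$ and $n^{3/2}\log^5n$. The bottleneck is the region near $n/2$, where rejections say little about direction. Second, the parity argument does not apply to standard bit mutation. Third, a rejection certifies a barrier only because an objective treats all points of a level alike, and we do not know how far this symmetry can be relaxed. Our constants are not optimized and we have run no experiments, so the performance of RBS at practical problem sizes also remains to be studied.
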